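# A short proof of Rio's refinement of McDiarmid's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

For separately Lipschitz functions of independent random variables with values in bounded metric spaces, Rio (2013) replaced the quadratic rate in McDiarmid's inequality by a rate which blows up at the largest possible deviation. We give a short, self-contained proof of his theorem, with the same constants, for equal and for unequal diameters. It rests on two identities: a decomposition of the binary relative entropy, and a sum of two squares. No minimax theorem or numerical evaluation is needed, and the logarithmic lower bound on the rate is obtained on the whole range at once.

**Keywords:** McDiarmid inequality; concentration inequality; relative entropy; Vajda's tight lower bound.

**AMS MSC:** 60E15.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent random variables, where $X_k$ takes its values in a separable metric space $(E_k,d_k)$ of diameter $\Delta_k\in\,]0,\infty[$. Consider a real function $f$ on $E_1\times\dots\times E_n$ such that

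$$|f(x_1,\dots,x_n)-f(y_1,\dots,y_n)|\le \sum_{k=1}^n d_k(x_k,y_k).$$

These assumptions are in force in all our statements. We write

$$Z=f(X_1,\dots,X_n),\qquad D_n=\sum_{k=1}^n\Delta_k,\qquad \sigma_n^2=\sum_{k=1}^n\Delta_k^2. \tag{1.1}$$

McDiarmid's inequality [7], which goes back to Hoeffding [3] for sums, bounds $\mathbb P(Z-\mathbb E Z\ge D_nx)$ by $\exp(-2x^2D_n^2/\sigma_n^2)$. This bound is positive at $x=1$, where the probability is zero. Rio [9] removed this defect by showing that

$$\mathbb P(Z-\mathbb E Z\ge D_nx)\le (1-x)^{x(2-x)D_n^2/\sigma_n^2}\quad\text{for } x\in[0,1]. \tag{1.2}$$

He first bounds the logarithmic Laplace transform of each martingale increment by an explicit function $\ell$. Two analytic problems then remain, and they account for most of his proof.

The first problem is to bound the Young transform $\ell^*$ from below by a polynomial $\psi_1$ and by a logarithmic function $\psi_2$. In [9], a minimax theorem identifies $\ell^*$ with Vajda's tight lower bound on relative entropy [10], and the bound $\psi_1$ is quoted from Krafft [5]. The bound $\psi_2$ is then obtained in two ranges. The point where $\psi_1$ and $\psi_2$ cross is located numerically in $[0.6670,0.6675]$, and a separate estimate, which involves a numerical minimization, covers $x\ge 2/3$.

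The second problem, which arises for unequal diameters, is the concavity of $\ell'$. In [9], a multiple of $\ell'''$ is split into two functions, each of which is estimated by its power series.

We keep Rio's reduction to these two problems and solve them differently. Identity (4.5) below, together with a classical consequence of Jensen's inequality, reduces the bound $\psi_2$ to the completion of a square. The Taylor formula used for this also gives Krafft's bound in two lines, and an explicit pair of Bernoulli laws replaces the minimax theorem. Identity (4.7) writes a positive multiple of $-\ell'''$ as a sum of two squares. To our knowledge, (4.5) and (4.7) are new. The other ingredients are credited where they appear, and all of them are proved here.

Sections 2 and 3 state the theorems, for equal and for arbitrary diameters. They are due to Rio and keep the numbers they have in [9]. The proofs are in Section 4. We do not discuss the extension to partitions given in the last section of [9].

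## 2 Equal diameters

For $t>0$ and $x\ge0$, put

$$\ell(t)=(t-\log t-1)+\frac{t}{e^t-1}+\log(1-e^{-t}),\qquad \ell^*(x)=\sup_{t>0}\,(xt-\ell(t)).$$

The two explicit rate functions are

$$\psi_1(x)=2x^2+\frac{4x^4}{9},\qquad \psi_2(x)=(x^2-2x)\log(1-x), \tag{2.1}$$

with the convention that $\psi_2=+\infty$ on $[1,\infty[$.

**Theorem 2.1** (Rio). *Let $Z$ be as in (1.1), with $\Delta_1=\dots=\Delta_n=1$. Then*

$$\log\mathbb E\,e^{t(Z-\mathbb EZ)}\le n\,\ell(t)\quad\text{for all } t>0, \tag{a}$$

$$\ell^*(x)\ge\max(\psi_1(x),\psi_2(x))\quad\text{for all } x>0, \tag{b}$$

*and, for all $x\in[0,1]$,*

$$\mathbb P(Z-\mathbb EZ\ge nx)\le \exp\bigl(-n\max(\psi_1(x),\psi_2(x))\bigr)\le(1-x)^{n(2x-x^2)}. \tag{c}$$

**Remark 2.1.** Part (b) is a refinement of Pinsker's inequality in dual form, and we deduce it from the entropy form, Lemma 4.2. As noted in [9], the bound $\psi_2$ improves on those of Vajda [10] and Gilardoni [2].

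## 3 Arbitrary diameters

Together with Theorem 2.1(b), the next result gives (1.2).

**Theorem 3.1** (Rio). *Let $Z$ be as in (1.1). For all $t>0$ and $x\in[0,1]$,*

$$\log\mathbb E\,e^{t(Z-\mathbb EZ)}\le (D_n/\sigma_n)^2\,\ell(\sigma_n^2t/D_n), \tag{a}$$

$$\mathbb P(Z-\mathbb EZ\ge D_nx)\le\exp\bigl(-(D_n/\sigma_n)^2\ell^*(x)\bigr). \tag{b}$$

For completeness we include Rio's complementary bound for large deviations, which is not needed for (1.2). Let $A_n$ and $G_n$ be the arithmetic and geometric means of the diameters. Let $t_0$ be the positive root of $t=2(1-e^{-t})$, and put

$$x_0=1-1/t_0,\qquad \eta(t)=\ell(t)-(t-\log t-1),$$

$$\eta_c(t)=\eta(\min(t,t_0)),\qquad \ell_c(t)=t-\log t-1+\eta_c(t).$$

**Theorem 3.2** (Rio). *Let $Z$ be as in (1.1). Then*

$$\log\mathbb E\,e^{t(Z-\mathbb EZ)}\le n\log(A_n/G_n)+n\,\ell_c(A_nt)\quad\text{for } t>0, \tag{a}$$

$$\mathbb P(Z-\mathbb EZ\ge D_nx)\le (A_n/G_n)^n\,e^{-n\ell^*(x)}\quad\text{for } x\in[0,x_0], \tag{b}$$

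$$\mathbb P(Z-\mathbb EZ\ge D_nx)\le (A_n/G_n)^n\,e^{n\eta(t_0)}(1-x)^n\quad\text{for } x\in[x_0,1]. \tag{c}$$

## 4 Proofs of the theorems of Sections 2 and 3

It is convenient to write $\ell$ in the form

$$\ell(t)=\kappa-1-\log\kappa,\qquad\text{where } \kappa=\frac{t}{e^t-1}. \tag{4.1}$$

Note that $\kappa<1<\kappa e^t=\kappa+t$, and that $\ell(t)\to0$ as $t\downarrow 0$. The only probabilistic step is the usual martingale argument of [3], [7] and [9].

**Lemma 4.1.** *For all $t>0$, $\ \log\mathbb E\,e^{t(Z-\mathbb EZ)}\le\sum_{k=1}^n\ell(\Delta_kt)$.*

**Proof of Lemma 4.1.** Let $V$ have values in $[0,1]$. By convexity $e^{tV}\le 1+V(e^t-1)$, so $\kappa\,\mathbb Ee^{tV}\le\kappa+t\,\mathbb EV$. The inequality $\log z\le z-1$ and (4.1) give $\log\mathbb Ee^{tV}\le t\,\mathbb EV+\ell(t)$. By translation and scaling, if $V$ has values in an interval of length $\Delta$, then

$$\mathbb Ee^{tV}\le e^{\ell(\Delta t)}\,e^{t\mathbb EV}. \tag{4.2}$$

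Let $f_k(x_1,\dots,x_k)=\mathbb Ef(x_1,\dots,x_k,X_{k+1},\dots,X_n)$. For fixed $x_1,\dots,x_{k-1}$, the variable $f_k(x_1,\dots,x_{k-1},X_k)$ lies in an interval of length $\Delta_k$ and has mean $f_{k-1}(x_1,\dots,x_{k-1})$. By (4.2) and independence,

$$\mathbb Ee^{tf_k(X_1,\dots,X_k)}\le e^{\ell(\Delta_kt)}\,\mathbb Ee^{tf_{k-1}(X_1,\dots,X_{k-1})}.$$

Since $f_n=f$ and $f_0=\mathbb EZ$, iteration gives the lemma. □

The main step concerns the relative entropy of two Bernoulli laws,

$$K(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$

**Lemma 4.2.** *If $0<q<p<1$ and $x=p-q$, then $K(p,q)\ge\max(\psi_1(x),\psi_2(x))$.*

**Proof of Lemma 4.2.** Let $S$ have density $2(1-s)$ on $[0,1]$. Its mean is $1/3$ and its variance is $1/18$. For a $C^2$ function $g$ with $g(v)=g'(v)=0$, Taylor's formula reads

$$g(u)=\tfrac12(u-v)^2\,\mathbb E\,g''\bigl(v+(u-v)S\bigr). \tag{4.3}$$

*The bound $\psi_1$.* Apply (4.3) to $K(\cdot,q)$, whose second derivative at $u$ is $4/(1-(2u-1)^2)$. With $W=2(q+xS)-1$, we get

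$$K(p,q)=2x^2\,\mathbb E\frac1{1-W^2}\ge 2x^2(1+\mathbb EW^2)\ge2x^2(1+\operatorname{Var}W)=2x^2\Bigl(1+\frac{2x^2}9\Bigr)=\psi_1(x).$$

*The bound $\psi_2$.* For $u,v>0$, let $h(u,v)=u\log(u/v)-u+v$. By (4.3) and Jensen's inequality,

$$h(u,v)=\frac{(u-v)^2}2\,\mathbb E\frac1{v+(u-v)S}\ \ge\ \frac{3(u-v)^2}{2(u+2v)}. \tag{4.4}$$

Put $y=1-x$ and $b=1-p$, so that $q=y-b$ and $\psi_2(x)=-(1-y^2)\log y$. The definition of $h$ gives

$$
\begin{aligned}
h(p,q/y)&=p\log\frac pq+(1-b)\log y+b-\frac by,\\
h\bigl(b,y^2(1-q)\bigr)&=b\log\frac b{1-q}-2b\log y-b+y^2(1-q),\\
h(y^2,y^3)&=-y^2\log y-y^2(1-y).
\end{aligned}
$$

Adding these lines, we obtain the identity

$$K(p,q)-\psi_2(x)=h(p,q/y)+h\bigl(b,y^2(1-q)\bigr)+h(y^2,y^3)-bR, \tag{4.5}$$

where

$$R=y^2-\frac1y-3\log y=\frac{3x^2}2-\sum_{j\ge4}\Bigl(1-\frac3j\Bigr)x^j\le\frac{3x^2}2 .$$

We drop the second term on the right of (4.5), which is nonnegative, and apply (4.4) to the first and the third. With $\beta=b/y$, we have $p-q/y=\beta x$ and $w:=p+2q/y=3-\beta(2+y)$. Therefore

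$$K(p,q)-\psi_2(x)\ge\frac{3x^2}2\Bigl(\frac{\beta^2}{w}+\frac{y^2}{1+2y}-\beta y\Bigr). \tag{4.6}$$

Finally, let $\tau=y/(2+y)$. Since $(\beta-\tau w)^2\ge0$ and $(2+y)^2-3(1+2y)=x^2\ge0$,

$$\frac{\beta^2}w\ge2\tau\beta-\tau^2w=\beta y-3\tau^2\qquad\text{and}\qquad\frac{y^2}{1+2y}\ge3\tau^2 .$$

Hence the right-hand side of (4.6) is nonnegative. □

**Proof of Theorem 2.1.** Part (a) is a special case of Lemma 4.1, and (c) follows from (a) and (b) by Markov's inequality. It suffices to prove (b) for $x<1$, because $\ell^*$ is nondecreasing and $\psi_2(x)\to\infty$ as $x\uparrow1$.

Let $\psi$ be either $\psi_1$ or $\psi_2$. In view of the expansion $\psi_2(x)=2x^2+\sum_{j\ge4}\frac{j-3}{(j-1)(j-2)}x^j$, the function $\psi$ is convex on $[0,1[$ and $t:=\psi'(x)$ is positive. With $\kappa$ as in (4.1), set

$$q=(1-\kappa)/t,\qquad p=\kappa e^tq .$$

The relations $\kappa<1<\kappa e^t=\kappa+t$ give $1-p=\kappa(1-q)$ and $0<q<p<1$. Thus $K(p,q)=tp+\log\kappa$, while $\ell(t)=-tq-\log\kappa$. By Lemma 4.2 and the convexity of $\psi$,

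$$\ell(t)=t(p-q)-K(p,q)\le t(p-q)-\psi(p-q)\le tx-\psi(x).$$

So $\ell^*(x)\ge\psi(x)$. □

**Remark 4.1.** The inequality $K\ge\psi_1$ is due to Krafft [5] and Kullback [6]. Inequality (4.4) is classical. It underlies Kemperman's proof of Pinsker's inequality [4] and the passage from Bennett's inequality to Bernstein's, and its derivation from Jensen's inequality is standard (see [8]). The pairs $(p,q)$ in the last proof are the extremal pairs in the parametrization of Vajda's bound by Fedotov, Harremoës and Topsøe [1].

For unequal diameters we need one more property of $\ell$.

**Lemma 4.3.** *The derivative of $\ell$ is concave on $]0,\infty[$.*

**Proof of Lemma 4.3.** By (4.1), $\lambda(s):=\ell(2s)=s\coth s-1+\log\bigl((\sinh s)/s\bigr)$. Hence

$$\lambda'(s)=2\coth s-\frac1s-\frac s{\sinh^2s},\qquad \lambda''(s)=\frac1{s^2}-\frac3{\sinh^2s}+\frac{2s\cosh s}{\sinh^3s},$$

$$\lambda'''(s)=-\frac2{s^3}+\frac{8\cosh s}{\sinh^3s}-\frac{2s(2\cosh^2s+1)}{\sinh^4s}.$$

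With $a=(\sinh s)/s$ and $c=\cosh s$, this says that

$$-\frac{\sinh^4s}{2s}\,\lambda'''(s)=a^4-4ac+2c^2+1=(a^2-1)^2+2(a-c)^2. \tag{4.7}$$

Thus $\ell'''\le0$. □

The two remaining deductions follow [9].

**Proof of Theorem 3.1.** By Lemma 4.3 and Jensen's inequality with weights $\Delta_k/D_n$,

$$\sum_{k=1}^n\Delta_k\,\ell'(\Delta_kt)\le D_n\,\ell'(\sigma_n^2t/D_n).$$

So $(D_n/\sigma_n)^2\ell(\sigma_n^2t/D_n)-\sum_k\ell(\Delta_kt)$ is nondecreasing in $t$. It tends to $0$ as $t\downarrow0$, hence it is nonnegative, and Lemma 4.1 gives (a). For (b), apply Markov's inequality with $t=D_nu/\sigma_n^2$ and optimize over $u>0$. □

**Proof of Theorem 3.2.** We have $\eta'(t)=(2-m(t))/(e^t-1)$, where $m(t)=t/(1-e^{-t})$ is increasing and $m(t_0)=2$. Thus $\eta\le\eta_c$. Moreover $\eta_c'(t)=\max(2-m(t),0)/(e^t-1)$ is a product of two nonnegative nonincreasing functions, so $\eta_c$ is concave. It follows that

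$$\frac1n\sum_{k=1}^n\ell(\Delta_kt)\le A_nt-\log(G_nt)-1+\eta_c(A_nt)=\log(A_n/G_n)+\ell_c(A_nt),$$

and Lemma 4.1 gives (a). By Markov's inequality, for every $u>0$,

$$\mathbb P(Z-\mathbb EZ\ge D_nx)\le(A_n/G_n)^n\exp\bigl(-n(xu-\ell_c(u))\bigr).$$

For $x\in[x_0,1[$, the choice $u=1/(1-x)\ge t_0$ gives (c), and the case $x=1$ follows by letting $x\uparrow1$.

Finally, $\ell'$ is concave and tends to $1$ at infinity, so it is nondecreasing. Since $\ell'(t_0)=x_0$, for $x\le x_0$ the supremum defining $\ell^*(x)$ may be restricted to $]0,t_0]$. On this interval $\ell_c=\ell$, which gives (b). □

## References

[1] Fedotov, A. A., Harremoës, P. and Topsøe, F. Refinements of Pinsker's inequality. *IEEE Trans. Inform. Theory* **49** (2003), 1491–1498.

[2] Gilardoni, G. An improvement on Vajda's inequality. *In and out of equilibrium 2*, Progr. Probab. **60**, Birkhäuser, Basel, 2008, 299–304.

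[3] Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** (1963), 13–30.

[4] Kemperman, J. H. B. On the optimum rate of transmitting information. *Ann. Math. Statist.* **40** (1969), 2156–2177.

[5] Krafft, O. A note on exponential bounds for binomial probabilities. *Ann. Inst. Statist. Math.* **21** (1969), 219–220.

[6] Kullback, S. A lower bound for discrimination information in terms of variation. *IEEE Trans. Inform. Theory* **13** (1967), 126–127. Correction, **16** (1970), 652.

[7] McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, London Math. Soc. Lecture Note Ser. **141**, Cambridge Univ. Press, 1989, 148–188.

[8] Pollard, D. *A User's Guide to Measure Theoretic Probability.* Cambridge Univ. Press, 2002.

[9] Rio, E. On McDiarmid's concentration inequality. *Electron. Commun. Probab.* **18** (2013), no. 44, 1–11.

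[10] Vajda, I. Note on discrimination information and variation. *IEEE Trans. Inform. Theory* **16** (1970), 771–773.
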